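# The Sample Complexity of Inference under Uncertainty: Markov Networks, Latent Projections, and Brambles

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Link's semantics for missing data, a conditional independence is required only where its condition is observed. We study inference when a distribution satisfies, in this sense, the separation statements of a known graph, with no model of why data are missing. Each query for the probability of evidence, or for the posterior odds of one variable, has a width $w$. For the former, $w-1$ is the treewidth of the latent projection onto the $n$ evidence variables. Marginals involving at most $k$ evidence variables determine the answer exactly when $k\ge w$. Suppose that any $s$ of the evidence values occur together with probability at least $\pi^s$, for a fixed $\pi\in(0,1)$. For odds, this is assumed given either target value, each of probability at least $1/4$. Then the worst-case number of samples for relative error $1/4$ is $2^{\Theta(w)}$, up to a factor polynomial in $n$, on every graph. We also treat evidence queries in Bayesian networks, and learning under arbitrary independence statements.

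## 1 Introduction

**Background.** Conditional independence (CI) statements are valuable because they reduce questions about a large distribution to questions about small tables. For complete data, the computational and the statistical benefit differ.

The junction tree algorithm takes time exponential in the treewidth (Lauritzen 1996), and large treewidth is known to be a computational obstacle (Chandrasekaran, Srebro, and Harsha 2008; Kwisthout, Bodlaender, and van der Gaag 2010; Marx 2010). These lower bounds rest on complexity hypotheses, and for general graphs they lose at least a logarithmic factor in the exponent.

Treewidth is no statistical obstacle for networks with bounded degree, bounded domains and conditional probabilities bounded away from zero. These are learnable from polynomially many samples (Abbeel, Koller, and Ng 2006). There are also efficient estimators for incomplete data when the missingness mechanism is restricted (Van den Broeck et al. 2015; Goel, Kane, and Klivans 2019).

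Link (2013) proposed a semantics that needs no model of this mechanism. Missing entries carry a marker, and a CI statement constrains only the records whose conditioning values are present. He characterized implication for saturated statements, and Koehler and Link (2014) extended the theory. The same convention has been used for dropouts in gene expression data (Dai et al. 2024).

**Motivation.** Link left open how such statements can be used for learning or inference, and how they relate to d-separation and latent projections. Implication alone does not answer this. One needs to know which tables determine a query, and how many records it takes to estimate the answer.

**Contributions.** Our main result, Theorem 1, answers both questions for evidence queries and single-variable posterior odds in every Markov network. First, we find the exact number $w$ of evidence variables that the tables must involve. Second, when the evidence satisfies the frequency condition in the abstract, we show that the sample complexity is $2^{\Theta(w)}$ up to a polynomial factor. Missing data thus make treewidth a statistical obstacle, even for strictly positive distributions on bounded domains. The lower bound needs no complexity hypothesis and loses no logarithm in the exponent.

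Two ideas give the lower bound. Link's completeness proof uses distributions on two events that differ on one inseparable block. We extend them to distributions whose missing blocks form a bramble, the dual object of a tree decomposition (Seymour and Thomas 1993). We then construct a random bramble member that avoids any $s$ vertices with probability at least $\pi^s$, for all $s$ up to a constant fraction of $w$. The closest earlier constructions sample paths from a multicommodity flow, which costs a logarithmic factor (Grohe and Marx 2009; Hatzel et al. 2022). Ours applies Menger's theorem afresh as the set grows.

Third, we obtain the corresponding width for evidence queries under all d-separation statements of a Bayesian network, with sample bounds for $\pi\le1/2$. Fourth, for any fixed set of CI statements and growing domains of equal size, we find the exponent of the sample complexity of learning the whole distribution.

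**Organization.** Section 2 states the main theorem. Section 3 proves its upper bounds, and Sections 4 and 5 its lower bounds. Section 6 treats Bayesian networks and Section 7 learning. Section 8 concludes.

## 2 Queries under Uncertainty

Let $V$ be a finite set of variables. Each has a finite domain containing the *marker* $\mu$ and at least one other value. An *event* of $X\subseteq V$ is an assignment to $X$. It is *certain* if it does not use $\mu$. We write $e(S)$ for the restriction of $e$ to $S$, and $XY$ for $X\cup Y$.

Following Link (2013), for disjoint $X,Y,Z$ a distribution $P$ satisfies $I(Y,Z\mid X)$ *under uncertainty* if
$$P(x,y,z)\,P(x)=P(x,y)\,P(x,z)\tag{1}$$
for all certain events $x$ of $X$ and all events $y$ of $Y$ and $z$ of $Z$. A *model* of a set of statements is a distribution that satisfies all of them.

For an undirected graph $G$ on $V$, let $\Sigma_G$ consist of all $I(Y,Z\mid X)$ with $XYZ=V$ and no edge between $Y$ and $Z$. A model of $\Sigma_G$ satisfies $I(A,B\mid X)$ whenever $X$ separates $A$ from $B$. To see this, let $Y$ be the union of the components of $G-X$ that meet $A$, and sum (1) over the variables outside $ABX$.

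The *latent projection* $G_T$ has vertex set $T$. Two vertices are adjacent in it if $G$ has a path between them with no inner vertex in $T$. Projections compose, and separation in $G_T$ implies separation in $G$.

**Queries.** Fix a set $E$ of $n\ge1$ variables and a certain event $e$ of $E$.

- The *evidence query* asks for $P(e)$. Put $G^\circ=G$ and $R=E$.
- An *odds query* asks for $P(a_1,e)/P(a_0,e)$, where $a_0\ne a_1$ are certain values of a variable $v\notin E$. Put $G^\circ=G-v$. Let $R$ consist of the vertices of $E$ joined to $v$ by a path with no inner vertex in $E$.

In both cases put $H=G^\circ_E$. We consider only models with $P(e)>0$, respectively $P(a_0,e),P(a_1,e)>0$.

The *$k$-tables* of $P$ are its marginals on all sets that contain at most $k$ members of $E$. They *determine* the query if any two models with equal $k$-tables give the same answer.

Estimation needs some assumption on how frequent the evidence is. For $0<\pi<1$, call a model *$\pi$-regular* for the evidence query if
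$$P(e(S))\ge\pi^{|S|}\qquad\text{for all }S\subseteq E.$$
For an odds query we require instead that $P(a_i)\ge1/4$ and $P(e(S)\mid a_i)\ge\pi^{|S|}$ for $i=0,1$.

Let $m(\pi,\varepsilon)$ be the least number of independent samples from which some estimator answers the query within relative error $\varepsilon$, with probability at least $2/3$, in every $\pi$-regular model. The estimator knows the graph and has unlimited time.

**Width.** Two vertex sets *touch* if they intersect or an edge joins them. A *bramble* of $H$ is a family of nonempty connected sets that pairwise touch. A *cover* is a set that meets every member, and the *order* is the least size of a cover. Call a bramble *rooted* if every member meets $R$.

The *width* $w$ of the query is the largest order of a rooted bramble of $H$. The largest order of a bramble in a graph is its treewidth plus one (Seymour and Thomas 1993). So an evidence query has width $\operatorname{tw}(G_E)+1$.

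**Theorem 1** *Consider the models of $\Sigma_G$ for any graph $G$ and any domains, and an evidence or odds query of width $w$. Let $0<\pi<1$ and $0<\varepsilon\le1/4$.*

*(a) The $k$-tables determine the query if and only if $k\ge w$.*

*(b) With $c=10^{-6}$ and an absolute constant $C$,*
$$\Big\lfloor\tfrac1{10}\,\pi^{-c(1-\pi)^4w}\Big\rfloor\ \le\ m(\pi,\varepsilon)\ \le\ C\,\frac{n^2\log(2n)}{\varepsilon^2}\,\pi^{-w}.$$

*(c) If $\pi\le1/n$, then $m(\pi,\varepsilon)\ge\lfloor\pi^{-w}/10\rfloor$.*

For fixed $\pi$ and $\varepsilon$, polynomially many samples therefore suffice for a family of queries exactly when $w=O(\log n)$.

For example, let $G$ be a star whose leaves carry the evidence. The odds of the centre have width $1$. The evidence query has width $n$, because $G_E$ is complete. A complete record on the $g\times g$ grid, $g\ge2$, has width $g+1$, although no clique has more than two vertices.

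## 3 Algorithmic Characterization

**Rooted duality.** We need a rooted form of the Seymour–Thomas theorem. The proof adapts those of Bellenbaum and Diestel (2002) and Mazoit (2013). Treewidth relative to a set of roots has been studied by Jansen and Swennenhuis (2024) and Hodor et al. (2024).

Call $T\subseteq E$ *thin* if $H_T$ has a tree decomposition whose bags have at most $w$ vertices. The *flaps* of $T$ are the components of $H-T$.

The neighbourhood $N(D)$ of a flap $D$ is a clique of $H_T$, so it lies in some bag. Attach to that bag an *outer* leaf with bag $D\cup N(D)$, and call the original bags *inner*. Doing this for all flaps gives a tree decomposition of $H$.

Conversely, take a tree decomposition of $H$ consisting of inner bags of size at most $w$, with outer leaves attached to them. Let $T$ be the union of the inner bags. A vertex outside $T$ occurs in exactly one bag. So each flap $D$ lies in one outer bag, and $N(D)$ lies in the adjacent inner bag. Hence $T$ is thin.

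**Lemma 2** *Let $T_1,T_2$ be thin, with flaps $D_1,D_2$ that do not touch. There is a thin set each of whose flaps is contained in a flap of $T_1$ other than $D_1$, or in a flap of $T_2$ other than $D_2$.*

**Proof** Partition $E$ into $A_1\supseteq D_1$, $S$ and $A_2\supseteq D_2$, with no edge between $A_1$ and $A_2$, so that $|S|$ is least. By Menger's theorem there are disjoint paths $L_s$, $s\in S$, where $L_s$ runs from $N(D_1)$ to $s$ and $L_s-s\subseteq A_1-D_1$.

Take the decomposition of $H$ given by $T_1$, and delete the outer leaf of $D_1$. Replace each bag $B$ by
$$(B\cap A_2)\cup\{s\in S: L_s\cap B\ne\emptyset\}.$$
The paths are connected, so this is a tree decomposition of $H[A_2S]$. They are disjoint from each other and from $A_2$, so no bag grows. The inner bag that contained $N(D_1)$ now contains $S$. A vertex that now occurs only in the outer bag of a flap $D$ belongs to $D$.

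In the same way $T_2$ gives a decomposition of $H[A_1S]$. Join the two trees by an edge between inner bags that contain $S$. The union of all inner bags is the required set. ∎

**Lemma 3** *Some thin set contains $R$.*

**Proof** Suppose not. Then the family of connected sets that meet $R$ has two properties: it is closed under connected supersets, and it contains a flap of every thin set. Let $\mathcal B$ be a minimal subfamily with both properties.

Suppose $D_1,D_2\in\mathcal B$ do not touch. We may take both inclusion-minimal in $\mathcal B$. Then $\mathcal B-\{D_i\}$ keeps the first property, so it loses the second. Thus $D_i$ is the only flap in $\mathcal B$ of some thin set $T_i$. The thin set from Lemma 2 has a flap in $\mathcal B$. By upward closure, some $T_i$ has a flap in $\mathcal B$ other than $D_i$, a contradiction.

So $\mathcal B$ is a rooted bramble. Every set of at most $w$ vertices is thin and hence misses a member of $\mathcal B$. The order of $\mathcal B$ therefore exceeds $w$, which is impossible. ∎

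**Estimation.** The junction tree formula conditions only on certain events, so it remains valid under uncertainty.

**Proposition 4** *The $w$-tables determine the query, and the upper bound in Theorem 1(b) holds.*

**Proof** Let $T\supseteq R$ be thin. Root a decomposition of $H_T$ with bags of size at most $w$, and order $T$ by the depth of each vertex's topmost bag. Let $F_u$ consist of the vertices that precede $u$ and lie in its topmost bag. Then $|F_u|\le w-1$, and $F_u$ separates $u$ from its other predecessors in $H_T$, hence in $G^\circ$.

For an evidence query $T=E$, and (1) gives
$$P(e)=\prod_{u\in T}\frac{P(e(F_uu))}{P(e(F_u))}.\tag{2}$$
For an odds query, $T$ separates $v$ from $E-T$ in $G$. The odds therefore equal $P(a_1,e(T))/P(a_0,e(T))$. Using the separators $F_uv$ gives
$$P(a_i,e(T))=P(a_i)\prod_{u\in T}\frac{P(a_i,e(F_uu))}{P(a_i,e(F_u))}.$$

In either case the answer is a product of at most $6n$ entries of $w$-tables and their inverses. In a $\pi$-regular model each of these entries is at least $\pi^w/4$. By the Chernoff and union bounds, the stated number of samples estimates all of them within relative error $\varepsilon/(20n)$, with probability at least $2/3$. The product then has relative error at most $\varepsilon$. ∎

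## 4 Characterization by Brambles

**Bramble models.** Extend $e$ arbitrarily to a certain event of all variables of $G^\circ$. For $M\subseteq E$, let $\widehat M$ consist of $M$ and all components of $G^\circ-E$ with a neighbour in $M$. Let $e^M$ result from overwriting $\widehat M$ with markers. We call $M$ the *mask*.

For a rooted bramble $\mathcal B$, a *$\mathcal B$-model* is any distribution on the events $e^M$ with $M\in\mathcal B\cup\{\emptyset\}$. For an odds query we use the events $(a_i,e^M)$ instead.

**Lemma 5** *Every $\mathcal B$-model satisfies $\Sigma_G$.*

**Proof** Take $I(Y,Z\mid X)\in\Sigma_G$ and a certain event $x$ with $P(x)>0$. Let $U$ be the union of the masks of those events in the support that extend $x$. Since $x$ is certain, $\widehat U$ avoids $X$.

If $U$ is nonempty, it is connected in $H$ and meets $R$. Then $\widehat U$ is connected in $G^\circ$, and for an odds query it contains a neighbour of $v$.

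Let $D$ be $\widehat U$, with $v$ added if the query is an odds query and $v\notin X$. The events under consideration agree outside $D$. As $D$ is empty or connected in $G-X$, it misses $Y$ or $Z$. That side is constant given $x$, so (1) holds. ∎

**Proposition 6** *If $k<w$, there are models with equal $k$-tables whose answers differ by an arbitrarily large factor.*

**Proof** Let $\mathcal B$ be a rooted bramble of order $w$. The unions of its nonempty subfamilies also form a rooted bramble. Let $Q_{\rm even}$ be the law of the union $M$ of a uniformly random subfamily of even size, and define $Q_{\rm odd}$ likewise.

If $|S|\le k$, some member of $\mathcal B$ avoids $S$. Adding or removing that member changes the parity and leaves $M\cap S$ unchanged. So the law of $M\cap S$ under $\theta Q_{\rm even}+(1-\theta)Q_{\rm odd}$ does not depend on $\theta\in(0,1]$. The probability that $M=\emptyset$ is $\theta\,2^{1-|\mathcal B|}$.

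For an evidence query, draw the mask from this mixture. For an odds query, make $a_0$ and $a_1$ equally likely, and use $Q_{\rm even}$ given $a_0$ and the mixture given $a_1$. Lemma 5 shows that these are models.

Finally, overwrite all variables of $G^\circ-E$ with markers. This preserves $\Sigma_G$: statements conditioned on these variables become vacuous, and the others follow by summing (1). The $k$-tables now do not depend on $\theta$, while the answer is proportional to $\theta$. ∎

This proves Theorem 1(a). For a complete record on the cycle $1,2,3,4$, the bramble $\{1\},\{2\},\{3,4\}$ gives the uniform distributions on the following two rows.

| Parity | Events |
|---|---|
| even | $0000,\quad\mu\mu00,\quad\mu0\mu\mu,\quad0\mu\mu\mu$ |
| odd | $\mu000,\quad0\mu00,\quad00\mu\mu,\quad\mu\mu\mu\mu$ |

Both satisfy $\Sigma_G$, and their pairwise marginals agree. The record $0000$ has probability $1/4$ in the first and $0$ in the second.

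**From brambles to samples.** For a sample bound the models must also be regular.

**Lemma 7** *Let $s\ge1$, and let $\nu$ be a distribution on a rooted bramble such that $\nu(M\cap S=\emptyset)\ge\pi^{|S|}$ whenever $|S|<s$. Then $m(\pi,\varepsilon)\ge\lfloor\pi^{-s}/10\rfloor$ for $\varepsilon\le1/4$.*

**Proof** Put $\eta=1.1\pi^s$. If $4\eta>1$, the bound is $0$. Otherwise, for $\eta\le\theta\le4\eta$, let $Q_\theta$ choose the empty mask with probability $\theta$ and draw from $\nu$ with probability $1-\theta$. For every nonempty $S\subseteq E$,
$$Q_\theta(M\cap S=\emptyset)>\pi^{|S|}.\tag{3}$$
For $|S|<s$ this follows from the hypothesis, and for $|S|\ge s$ from $\theta>\pi^s$.

For an evidence query, take the two models with masks drawn from $Q_\eta$ and $Q_{4\eta}$. Their answers are $\eta$ and $4\eta$.

For an odds query, make $a_0$ and $a_1$ equally likely. Use $Q_{2\eta}$ given $a_0$, and either $Q_\eta$ or $Q_{4\eta}$ given $a_1$. The answers are $1/2$ and $2$.

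In both cases we have two $\pi$-regular models at total variation distance at most $3\eta$. A successful estimator tells them apart with probability $2/3$. The laws of its $m$ samples are then at distance at least $1/3$, so $3\eta m\ge1/3$. ∎

**Proof of Theorem 1(c)** Assume $w\ge1$, and fix a rooted bramble of order $w$. Draw $w-1$ vertices of $E$ independently and uniformly, and let $M$ be a member that avoids them. A set $S$ with $|S|<w$ is contained in the drawn vertices with probability at least $n^{-|S|}\ge\pi^{|S|}$. Apply Lemma 7 with $s=w$. ∎

## 5 Statistical Characterization

The last argument pays a factor $n$ for each vertex to be avoided. The next theorem replaces $n$ by a constant that can be as close to $1$ as desired.

**Theorem 8** *Let a graph $H$ with root set $R$ have a rooted bramble of order $w\ge2q^4r$, where $q\ge2$ and $r\ge1$ are integers. There is a random set $M$ whose possible values form a rooted bramble, such that*
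$$\Pr(M\cap S=\emptyset)\ge\exp(-22|S|/q)\qquad\text{whenever }|S|\le qr/8.$$

**Proof** Let $W$ be a cover of size $w$ of the given bramble. We use two standard consequences of Menger's theorem (see Reed 1997).

(i) *Any $A,B\subseteq W$ of equal size are joined by $|A|$ disjoint paths.* Otherwise some $X$ with $|X|<|A|$ separates them. The members that avoid $X$ lie in one component of $H-X$, which misses $A$, say. Then $(W-A)\cup X$ is a cover of size less than $w$.

(ii) *There are $w$ disjoint paths from $W$ to $R$.* Every member is connected and meets both sets, so any set that separates them is a cover.

We choose vertex sets in a sequence of random steps. A step has *exposure* at most $\xi$ if, whatever happened earlier, each fixed vertex lies in the chosen set with probability at most $\xi$.

*Stage 1: choosing spiders.* Fix disjoint sets $W_1,\dots,W_q\subseteq W$ of size $2q^3r$. For each $i\ge2$, link $W_1$ to $W_i$ by (i). The *spider* of $u\in W_1$ is the union of the $q-1$ paths that start at $u$. Its $q$ *terminals* are $u$ and the other ends of these paths. Different spiders have disjoint sets of terminals, and each vertex lies in fewer than $q$ spiders.

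Draw $j=2qr$ spiders uniformly, one at a time, without replacement. At least $q^3r$ are available at every step. So each step has exposure at most $1/(q^2r)$, and the total is at most $2/q$.

*Stage 2: merging.* Start with each chosen spider as its own *cluster*. Repeat the following step while no cluster has more than $j/2$ spiders.

Divide the clusters into two sides with at least $j/4$ spiders each. If some cluster has that many, it can serve as one side. Otherwise add clusters to one side until it first has that many. Each side then has at least $qj/4$ terminals. By (i), there are at least $qj/4$ disjoint paths from terminals of one side to terminals of the other. Choose one uniformly, and merge it with the two clusters that own its ends.

Clusters stay connected, and there are fewer than $j$ steps. Each has exposure at most $4/(qj)=2/(q^2r)$, so the total is at most $4/q$. At the end, one cluster has more than $qj/2=q^2r$ terminals. Let $K$ consist of $q^2r$ of them.

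*Stage 3: forcing intersections.* Before any random choice is made, fix a set $A\subseteq W$ of $q^2r$ vertices, arranged in $r$ arrays of size $q\times q$. The $i$th *cross* of an array is the union of its $i$th row and its $i$th column. Any two crosses of one array intersect, and each entry lies in at most two crosses.

Link $K$ to $A$ by (i). Repeat the following step $\lfloor r/2\rfloor+1$ times: pick an unused array and one of its crosses uniformly, and choose all paths that end in this cross. At least $r/2$ arrays are available, and a vertex lies on at most one of the paths. So each of these at most $r$ steps has exposure at most $4/(qr)$, and the total is at most $4/q$.

*Stage 4: rooting.* Choose uniformly one of the $q^2r$ paths from (ii) that start in $K$. The exposure is at most $1/(q^2r)\le1/q$.

Let $M$ be the union of the large cluster and the paths chosen in Stages 3 and 4. It is connected and meets $R$. It contains a cross in more than half of the arrays, so any two possible values of $M$ intersect. These values therefore form a rooted bramble.

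Pad Stage 2 to $j$ steps with steps that choose nothing, and let $\xi_1,\xi_2,\dots$ be the exposure bounds above. Each is at most $4/(qr)$, and their sum is at most $11/q$. Given the past, step $i$ avoids $S$ with probability at least $1-|S|\xi_i$, where $|S|\xi_i\le1/2$. Since $1-x\ge\exp(-2x)$ on $[0,1/2]$,
$$\Pr(M\cap S=\emptyset)\ge\prod_i(1-|S|\xi_i)\ge\exp(-22|S|/q).\qquad∎$$

**Proof of Theorem 1(b)** Only the lower bound remains, and we may assume $w\ge1$. Put $q=\lceil22/(1-\pi)\rceil$ and $r=\lfloor w/(2q^4)\rfloor$. Then $22\le q\le23/(1-\pi)$ and $\exp(-22/q)\ge\pi$.

If $r=0$, apply Lemma 7 with $s=1$ and any $\nu$. Otherwise Theorem 8 lets us apply it with $s=\lfloor qr/8\rfloor+1\ge r+1$. In both cases
$$s\ge\frac{w}{2q^4}\ge\frac{(1-\pi)^4w}{2\cdot23^4}\ge10^{-6}(1-\pi)^4w.\qquad∎$$

**Robustness.** The lower bounds do not depend on zero probabilities. They also survive if all missing entries are revealed, provided the revealed values may come from large domains.

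**Corollary 9** *The lower bounds in Theorem 1(b) and (c) hold for strictly positive models on the given domains. They also hold for models without markers on sufficiently large finite domains.*

**Proof** We modify the two models of Lemma 7.

For the first claim, perturb the entries independently. A marker is kept. A certain value is kept with probability $1-\delta$, and is otherwise replaced by a uniform choice among $\mu$ and the certain values that the construction does not use. As an exception, $a_1$ is replaced only by $\mu$.

A certain output determines its input, which is also certain, so $\Sigma_G$ is preserved. The empty mask has positive probability, so now every event does. Regularity holds for small $\delta$ by (3). The ratio of the two answers is unchanged, and the distance between the models does not grow.

For the second claim, replace the markers in $e^M$ by a new certain value that names $M$. Given a condition that contains such a value, the mask is known and at most $v$ can vary, so (1) holds. For all other conditions the proof of Lemma 5 applies. Regularity, answers and distances are unchanged. ∎

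Theorem 8 also has a purely graph-theoretic consequence.

**Corollary 10** *Every graph with $n\ge2$ vertices and treewidth $k$ has a bramble of order $\Omega(k)$ with $2^{O(k)}\log n$ members.*

**Proof** Assume that $k$ is large. Let all vertices be roots, and take $q=2$, $r=\lfloor(k+1)/32\rfloor$ and $s=\lfloor r/4\rfloor$. Draw $\lceil\exp(11s)(s\ln n+1)\rceil$ independent copies of $M$. By a union bound over at most $n^s$ sets, with positive probability no $s$ vertices meet them all. ∎

Hatzel et al. (2022, Theorem 1.2 with $\delta=1/2$) obtain order $k/\operatorname{polylog}k$ with $2^{k\operatorname{polylog}k}$ members. Corollary 10 removes both polylogarithmic factors, at the price of the factor $\log n$ in the size.

## 6 Bayesian Networks and d-Separation

For a directed acyclic graph $D$ on $V$, let $\Sigma_D$ consist of all its d-separation statements. Write $\operatorname{An}(S)$ for $S$ together with its ancestors, and $\Gamma(S)$ for the moral graph of $D[\operatorname{An}(S)]$. Then $I(Y,Z\mid X)\in\Sigma_D$ exactly when $X$ separates $Y$ from $Z$ in $\Gamma(XYZ)$ (Lauritzen 1996).

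Fix a topological order. For $u\in E$, let $E_u$ contain the evidence variables up to and including $u$. Let $T_u$ consist of $u$ and its neighbours in the latent projection of $\Gamma(E_u)$ onto $E_u$. These sets correspond to the Markov blankets of Richardson (2003). Put $t=\max_u|T_u|$.

**Theorem 11** *For models of $\Sigma_D$, the $k$-tables determine the evidence query if and only if $k\ge t$. For $\pi\le1/2$ and $\varepsilon\le1/4$,*
$$\tfrac29\,(1/\pi-1)^t\le m(\pi,\varepsilon)\le C\,\frac{n^2\log(2n)}{\varepsilon^2}\,\pi^{-t}.$$

**Proof** The statement $I(u,E_u-T_u\mid T_u-u)$ belongs to $\Sigma_D$. So (2) holds with $F_u=T_u-u$, and both upper bounds follow as in Proposition 4.

Fix $T=T_u$ of size $t$. We claim that any two vertices of $T$ are joined in $\Gamma(T)$ by a path with no inner vertex in $E$.

Put $A=\operatorname{An}(E_u)$, so that $A\cap E=E_u$. Let $L$ be the set of vertices of $A-E$ reachable from $u$ in $\Gamma(E_u)$ through $A-E$. Every neighbour of a vertex of $L$ lies in $L\cup T$, and so does every child of it in $A$. Each vertex of $A-E$ has a child in $A$, so following children shows that $L\subseteq\operatorname{An}(T)$. Hence all edges of $\Gamma(E_u)$ at $L$ belong to $\Gamma(T)$.

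The vertex $u$ has no child in $A$. Its neighbours are thus its parents, which are pairwise adjacent in $\Gamma(T)$. So each vertex of $T-u$ reaches $u$ in $\Gamma(T)$ through $L$, and two such paths can be joined while skipping $u$. This proves the claim.

Now let the variables outside $E$ always be missing, and let those in $E-T$ always agree with $e$. Under $P_0$, each $y\in T$ independently equals $e(y)$ with probability $\pi$ and is missing otherwise. Put $\phi_y=1$ in the first case and $\phi_y=-\pi/(1-\pi)$ in the second. Define
$$P_1=P_0\cdot\Big(1+\prod_{y\in T}\phi_y\Big).$$
Each $\phi_y$ has mean zero and absolute value at most $1$. So $P_1$ is a distribution that agrees with $P_0$ on every set not containing $T$.

Both satisfy each $I(Y,Z\mid X)\in\Sigma_D$. If $X\not\subseteq E$, the statement is vacuous. If $T\not\subseteq XYZ$, its variables are mutually independent. Otherwise the claim shows that $T$ misses $Y$ or $Z$, and that side is constant.

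Both models are $\pi$-regular, they have equal $(t-1)$-tables, and $P_1(e)=2P_0(e)$. The $\chi^2$-divergence of $P_1$ from $P_0$ is $\chi=(\pi/(1-\pi))^t$, which bounds the Kullback–Leibler divergence. By Pinsker's inequality, a successful estimator needs $\sqrt{m\chi/2}\ge1/3$. ∎

For a complete record, $t$ is the largest in-degree plus one. Unlike in a Markov network, the number of samples then does not depend on treewidth.

## 7 Learning the Whole Distribution

Let $\Sigma$ be any set of CI statements. Say that $I(Y,Z\mid X)$ *splits* $K$ if $X\subseteq K\subseteq XYZ$ and $K$ meets both $Y$ and $Z$. Call $K$ *free* if no statement of $\Sigma$ splits it, and let $\lambda$ be the largest size of a free set. Our parameters will be the probabilities of certain events, in analogy with the Möbius parameters of Drton and Richardson (2008).

**Theorem 12** *Let every variable have $d$ certain values, and let $\varepsilon$ be below a suitable absolute constant. The number of samples needed to learn every model of $\Sigma$ within total variation distance $\varepsilon$, with probability $2/3$, is*
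$$\Omega\big(\lceil d/2\rceil^{\lambda}/\varepsilon^2\big)\quad\text{and}\quad O\big((|V|d+1)^{\lambda}\,|V|\log(d+1)/\varepsilon^2\big).$$

**Proof** For the lower bound, take a free set $K$ of size $\lambda$, and let all other variables always be missing. Any distribution on $K$ whose proper marginals are product distributions gives a model. Indeed, for each statement either $X\not\subseteq K$, or $K\not\subseteq XYZ$, or one side is constant.

Put $h=\lceil d/2\rceil$, and identify $2h$ values of each variable in $K$ with $[h]\times\{0,1\}$. Draw the first coordinates uniformly. Given these, draw a parity from an arbitrary conditional law, and then draw the bits uniformly with that parity. All proper marginals are uniform. Learning these models is equivalent to learning a distribution on $[h^\lambda]\times\{0,1\}$ with uniform first marginal. By Assouad's lemma this takes $\Omega(h^\lambda/\varepsilon^2)$ samples (Devroye and Lugosi 2001).

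For the upper bound, let $F$ be the number of certain events of free sets, and let $J=(d+1)^{|V|}$. Then $F\le J$ and $F\le(|V|d+1)^\lambda$. If $K$ is split, summing (1) expresses the probability of each certain event of $K$ as
$$P(x,y)P(x,z)/P(x),$$
where all three events belong to proper subsets of $K$. The value is zero exactly when a factor of the numerator is zero.

Fix which of the $F$ free probabilities vanish. By induction, the probability of each certain event is either zero or a fixed Laurent monomial in the others, with exponents of absolute value at most $3^{|V|}$. By inclusion–exclusion, the probability of each of the $J$ events of $V$ is a fixed signed sum of these monomials.

For two models $P,Q$, clear denominators in the differences $P(z)-Q(z)$. This gives $J$ polynomials in at most $2F$ variables, of degree at most $\Delta=4F\cdot3^{|V|}$. Such polynomials have $O(\Delta J)^{2F}$ sign patterns (Warren 1968; Alon 1995). There are at most $4^F$ choices of vanishing parameters. So the number of sets $\{z:P(z)>Q(z)\}$ has logarithm $O(F|V|\log(d+1))$. The minimum distance estimator needs at most a constant times this bound, divided by $\varepsilon^2$, samples (Yatracos 1985; Devroye and Lugosi 2001). ∎

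For fixed $\Sigma$, the exponent of $d$ is thus exactly $\lambda$. For $\Sigma_G$, a set $K$ is free exactly when $G_K$ is complete. In particular, the leaves of any subtree of $G$ form a free set. On the $g\times g$ grid, learning therefore has exponent $\Theta(g^2)$, while the probability of one complete record has width $g+1$.

## 8 Conclusion and Future Work

Under Link's semantics, brambles of the latent projection determine which tables an evidence or odds query needs in a Markov network. For $\pi$-regular models with $\pi$ fixed, they also determine the number of samples up to a polynomial, and the junction tree estimator is optimal in that sense.

We have not optimized the constant $c$ or the dependence on $1-\pi$. The exact exponent is established only for $\pi\le1/n$, up to the factor $n^2\log(2n)$. Our hard models have correlated missing entries, and assumptions on the mechanism can make queries easier. The bounds count samples, so they do not remove the logarithm from the known running time bounds for explicitly given networks. Whether Theorem 8 helps with that problem is open, as is a combinatorial description of the width of a query under arbitrary CI statements.
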